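\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CTQ}{\widetilde{\mathcal{Q}}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\tsig}{\widetilde{\sigma}}
\newcommand{\tSig}{\widetilde{\Sigma}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
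\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Spiked sample covariance matrices with several bulk components:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ding's theorems on the limits and convergence rates of the eigenvalues and eigenvectors of spiked sample covariance matrices with several bulk components. The probabilistic input is unchanged: the local law and rigidity for the matrix without spikes. Everything else follows from one inertia count and one identity for the eigenvectors. Colliding spikes and spikes at the phase transition are included.
\end{abstract}

\section{Introduction}

Principal component analysis in high dimensions is usually studied through Johnstone's spiked model \cite{Joh}, in which all but finitely many eigenvalues of the population covariance matrix equal one. A spike above a critical value creates an outlier in the sample spectrum, and the corresponding sample eigenvector has a deterministic limiting overlap with the direction of the spike \cite{BBP,BS,BGN,Paul}. Bloemendal, Knowles, Yau and Yin \cite{BKYY} obtained convergence rates that remain valid near the transition and for colliding spikes.

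When the remaining population eigenvalues are not all equal, the sample spectrum may have several bulk components, with outliers in the gaps between them \cite{BY}. Ding \cite[Theorems 3.2--3.4]{Ding} extended the rates of \cite{BKYY} to this setting, starting from the local law of Knowles and Yin \cite{KY}. His three theorems concern the eigenvalues, the outlier eigenvectors and the non-outlier eigenvectors. In this paper we reprove all three.

The proof in \cite{Ding} follows the scheme of \cite{KY13,BKYY}, and refers to those papers for several steps. To our knowledge this is still the way such rates are proved; see \cite{DY,DJ} for other models. For the eigenvalues, one excludes the zeros of a determinant from most of the real line, applies Rouch\'e's theorem for well-separated spikes, and reaches general spikes by a continuous deformation. For the outlier eigenvectors, one expands a contour integral to second order under a non-overlapping condition, removes that condition by a further argument, and treats nearly critical spikes by a pigeonhole argument. The non-outlier eigenvectors need another resolvent expansion and a limiting procedure.

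We use none of these steps. We delete the spiked directions from the data and form the associated Schur complement $M(z)$. This matrix has bounded size, does not depend on the strengths of the spikes, and is close to the scalar $m(z)$, the Stieltjes transform of the asymptotic density. Let $Z$ be the diagonal matrix with entries $-1/\tsig_j$, where the $\tsig_j$ are the spikes. The proof has three parts.

(i). The number of sample eigenvalues above $x$ is determined by the inertia of $Z-M(x)$. This compares the $\alpha$th sample eigenvalue directly with the $\alpha$th population eigenvalue (Lemma \ref{lem_compare}).

(ii). The suitably weighted overlaps $\wb$ of an eigenvector with eigenvalue $\mu$ satisfy
\begin{equation*}
|(Z-M(z))\wb|^2\le \eta\,\norm{\im M(z)},\qquad z=\mu+\ri\eta .
\end{equation*}
A single choice of $\eta$ then controls every eigenvector whose eigenvalue is in or near the bulk, including the nearly critical outliers (Lemma \ref{lem_deloc}).

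(iii). For the other outliers, $(Z-M(\mu))\wb=0$ and $\wb^\T M'(\mu)\wb=1$. The first equation gives the direction of $\wb$ and the second its length. Since we never invert $Z-M$, it does not matter whether outliers overlap.

Several ingredients are known. The reduction to a Schur complement, and the two equations in (iii), go back to Paul \cite{Paul}; see also \cite{BGN} and the exposition \cite{JY}, where they are applied to fixed simple spikes. Our use of the first equation is a residual estimate in the spirit of Davis and Kahan \cite{DK}. The inertia formula is Haynsworth's \cite{Hay}, a finite-dimensional form of the Birman--Schwinger principle. Outliers are counted through the eigenvalues of a small Hermitian matrix in \cite{KY14}. The closest precedents for (i) are the work of Huang \cite{Huang} and its adaptation by Shmalo \cite{Shm}, where such a count and Weyl's inequality remove the need for separation between supercritical spikes. Lemma \ref{lem_compare} may also be seen as a quantitative form of exact separation \cite{BS99}. The idea of taking $\eta$ so large that $\im m$ dominates the error in the local law comes from \cite{KY13,BKYY}. What we add is the argument in (ii), and the observation that (i)--(iii) together give all the rates, in every gap and up to the edges.

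The only results on random matrices that we quote are from \cite{KY}, and they are also the starting point of \cite{Ding}. They concern the matrix without spikes, and their hypotheses exclude outliers.

Section \ref{sec_model} describes the model. Section \ref{sec_results} states the theorems and compares them with the formulation in \cite{Ding}. Section \ref{sec_tools} contains the quoted results and the linear algebra. The eigenvalues are treated in Section \ref{sec_values} and the eigenvectors in Section \ref{sec_vectors}. The appendix, which the main proof does not use, deals with two boundary regimes.

\section{Deformed Marchenko--Pastur law and the spiked model}\label{sec_model}

Throughout, $\tau\in(0,1)$ is a small constant and $n$ is large. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the constants in the assumptions, and $A\asymp B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $|\cdot|$ and the operator norm is $\norm{\cdot}$. Scalars are identified with multiples of the identity.

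\subsection{Deformed Marchenko--Pastur law}

Let $X=(x_{ij})$ be a $p\times n$ matrix with independent real entries, such that
\begin{equation}\label{eq_X}
\tau\le p/n\le\tau^{-1},\qquad \mathbb{E}x_{ij}=0,\qquad \mathbb{E}x_{ij}^2=n^{-1},\qquad \mathbb{E}|\sqrt n\,x_{ij}|^k\le C_k\quad(k\in\mathbb{N}).
\end{equation}
The moment bounds enter only through the results of \cite{KY}. As noted there, a sufficiently large finite number of moments is enough, the number depending on the exponents in Definition \ref{defn_prec}. Let $\Sigma=\sum_{j=1}^p\sigma_j\vb_j\vb_j^\T$ be deterministic, with orthonormal $\vb_j$ and
\begin{equation}\label{eq_Sigma}
\tau^{-1}\ge\sigma_1\ge\dots\ge\sigma_p>0,\qquad \#\{j:\sigma_j\le\tau\}\le(1-\tau)p .
\end{equation}
The matrices $\CQ_1=\Sigma^{1/2}XX^\T\Sigma^{1/2}$ and $\CQ_2=X^\T\Sigma X$ have the same nontrivial eigenvalues $\lambda_1\ge\dots\ge\lambda_{p\wedge n}$. Put
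\begin{equation*}
f(t):=-\frac1t+\frac1n\sum_{j=1}^p\frac{1}{t+\sigma_j^{-1}} .
\end{equation*}
For $z\in\mathbb{C}^+$ the equation $f(m)=z$ has a unique solution $m(z)\in\mathbb{C}^+$, and $m$ is the Stieltjes transform of a probability measure $\rho$ on $[0,\infty)$. The structure of $\rho$ is as follows.

\begin{lem}[{\cite[Lemmas 2.4--2.6 and A.1]{KY}}]\label{lem_rho}
Counted with multiplicity, $f$ has $2q$ critical points on $\mathbb{R}\cup\{\infty\}$, for some $q\ge1$. These are $x_1\ge\dots\ge x_{2q-1}$ in $(-\sigma_p^{-1},0)$, and one point $x_{2q}$ outside $[-\sigma_p^{-1},0]$. The edges $a_l:=f(x_l)$ satisfy $C\ge a_1\ge\dots\ge a_{2q}\ge0$ and $m(a_l)=x_l$. In $(0,\infty)$, the support of $\rho$ is the union of the bulk components $[a_{2k},a_{2k-1}]$. The numbers $n_k:=n\rho([a_{2k},a_{2k-1}])$ are integers with sum $p\wedge n$, and
\begin{equation*}
s_k:=n_1+\dots+n_{k-1}=\#\{j:-\sigma_j^{-1}>x_{2k-1}\},\qquad 1\le k\le q .
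\end{equation*}
\end{lem}

Set $a_0=x_0=+\infty$ and call $(a_{2k-1},a_{2k-2})$ the $k$th \emph{gap}. On this gap $m$ is real and increasing, with inverse $f$. Its range is $(x_{2k-1},x_{2k-2})$ if $k\ge2$ and $(x_1,0)$ if $k=1$, and contains no pole of $f$.

\begin{assu}[{Regularity, \cite[Definition 2.7]{KY}}]\label{assu_reg}
For every $l$ we have $a_l\ge\tau$, $\min_{l'\ne l}|a_l-a_{l'}|\ge\tau$ and $\min_j|x_l+\sigma_j^{-1}|\ge\tau$. For each fixed $\tau'>0$, the density of $\rho$ on the intervals $[a_{2k}+\tau',a_{2k-1}-\tau']$ is bounded below by a positive constant.
\end{assu}

Under this assumption, Lemma \ref{lem_rho} gives
\begin{equation}\label{eq_sep}
-\sigma_j^{-1}\ge x_{2k-2}+\tau\quad(j\le s_k),\qquad -\sigma_j^{-1}\le x_{2k-1}-\tau\quad(j>s_k).
\end{equation}
Since $f(x_{2q})>0$, we also see from the formula for $f$ that $x_{2q}<-\sigma_p^{-1}$ if $p<n$, that $x_{2q}>0$ if $p>n$, and that $p\neq n$.

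\subsection{The spiked model and assumptions}

For $1\le i\le n_k$ we use $(k,i)$ as another name for the index $s_k+i$. Fix $r=r_1+\dots+r_q$ and let $\CI:=\{(k,i):1\le k\le q,\ 1\le i\le r_k\}$. The spiked population matrix is $\tSig=\sum_j\tsig_j\vb_j\vb_j^\T$, where $\tsig_j>\sigma_j$ for $j\in\CI$ and $\tsig_j=\sigma_j$ otherwise. We abbreviate
\begin{equation*}
\zeta_j:=-\tsig_j^{-1}.
\end{equation*}
The spikes of each component are listed in decreasing order and, as in \cite{Ding}, satisfy $\zeta_{k,i}<x_{2k-2}$. By \eqref{eq_sep}, it follows that $\zeta_1\ge\dots\ge\zeta_p$. The spikes may depend on $n$ and may coincide. The outlier indices of the $k$th component are
\begin{equation*}
\CO_k:=\{i:\zeta_{k,i}\ge x_{2k-1}+n^{-1/3}\}=\{1,\dots,r_k^+\},\qquad r_k^+\le r_k .
\end{equation*}
Let $\CTQ_1=\tSig^{1/2}XX^\T\tSig^{1/2}$ and $\CTQ_2=X^\T\tSig X$. Their nontrivial eigenvalues are $\mu_1\ge\dots\ge\mu_{p\wedge n}$, and $\ub_\alpha$ is a unit eigenvector of $\CTQ_1$ for $\mu_\alpha$.

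\begin{assu}\label{assu_main}
Conditions \eqref{eq_X}, \eqref{eq_Sigma} and Assumption \ref{assu_reg} hold, $\tSig$ is as above, and $\tsig_1\le\tau^{-1}$.
\end{assu}

The bound on $\tsig_1$ is implicit in \cite{Ding}. We remove it in Appendix \ref{app_large}.

\section{Main results and examples}\label{sec_results}

\subsection{Main results}

\begin{defn}[Stochastic domination]\label{defn_prec}
An event has \emph{high probability} if, for each fixed $D>0$, its probability is at least $1-n^{-D}$ for large $n$. We write $A\prec B$ if, for each fixed $\epsilon>0$, the event $A\le n^\epsilon B$ has high probability. Both notions are uniform in all indices and spectral parameters.
\end{defn}

For $i\in\CO_k$ define
\begin{equation*}
\Delta_{k,i}:=\min\{\zeta_{k,i}-x_{2k-1},\ x_{2k-2}-\zeta_{k,i}+n^{-1/3}\},
\end{equation*}
so that $n^{-1/3}\le\Delta_{k,i}\le\zeta_{k,i}-x_{2k-1}$. We begin with the eigenvalues.

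\begin{thm}\label{thm_values}
Under Assumption \ref{assu_main}, for $1\le k\le q$ and $i\in\CO_k$,
\begin{equation}\label{eq_out}
|\mu_{k,i}-f(\zeta_{k,i})|\prec n^{-1/2}\Delta_{k,i}^{1/2}\le n^{-1/2}(\zeta_{k,i}-x_{2k-1})^{1/2}.
\end{equation}
For any fixed $\varpi$ and $r_k^+<i\le\varpi$,
\begin{equation}\label{eq_nonout}
|\mu_{k,i}-a_{2k-1}|\prec n^{-2/3}.
\end{equation}
\end{thm}

For the outlier eigenvectors, put
\begin{equation*}
a_{k,i}:=\frac{f'(\zeta_{k,i})}{\tsig_{k,i}f(\zeta_{k,i})},\qquad
\nu_{k,i}:=\min_{i'\in\CO_k\setminus\{i\}}|\zeta_{k,i'}-\zeta_{k,i}|,
\end{equation*}
with the conventions $\min\emptyset=\infty$ and $1/0=\infty$.

\begin{thm}\label{thm_outvec}
Under Assumption \ref{assu_main}, for $1\le k\le q$ and $i\in\CO_k$,
\begin{equation}\label{eq_diag}
\big|\langle\ub_{k,i},\vb_{k,i}\rangle^2-a_{k,i}\big|\prec n^{-1/2}\Delta_{k,i}^{-1/2}+n^{-1}\nu_{k,i}^{-2},
\end{equation}
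and for every $1\le j\le p$,
\begin{equation}\label{eq_off}
\langle\ub_{k,i},\vb_j\rangle^2\prec\frac{1}{n\,\tsig_j\,(\zeta_j-\zeta_{k,i})^2}.
\end{equation}
In particular, for $i'\in\CO_{k'}$,
\begin{equation}\label{eq_offspecial}
\langle\ub_{k,i},\vb_{k',i'}\rangle^2\prec
\begin{cases}
n^{-1}(\zeta_{k,i'}-\zeta_{k,i})^{-2}, & k'=k,\\
n^{-1}, & k'\ne k .
\end{cases}
\end{equation}
\end{thm}

The last theorem concerns the non-outlier eigenvectors.

\begin{thm}\label{thm_bulkvec}
Under Assumption \ref{assu_main}, for $1\le k\le q$, $r_k^+<i\le(1-\tau)n_k$ and $1\le j\le p$,
\begin{equation}\label{eq_bulk}
\langle\ub_{k,i},\vb_j\rangle^2\prec\frac{1}{n\,\tsig_j\big((i/n)^{2/3}+(\zeta_j-x_{2k-1})^2\big)}.
\end{equation}
If $p>n$ and $k=q$, this holds for all $r_q^+<i\le n_q$.
\end{thm}

\begin{rem}[Comparison with \cite{Ding}]
These are Theorems 3.2--3.4 of \cite{Ding}, with \eqref{eq_out} slightly sharpened and \eqref{eq_off} extended to all $j$. Three of the bounds printed there carry a tacit proviso. In each case we obtain the printed bound under the proviso, prove a corrected bound without it, and show that the proviso cannot simply be dropped.

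(a) The bound \eqref{eq_out} requires a bounded spike. Otherwise it needs a factor $\tsig_{k,i}$; see Appendix \ref{app_large}.

(b) In \cite{Ding}, \eqref{eq_diag} has $\zeta_{k,i}-x_{2k-1}$ in place of $\Delta_{k,i}$. The two are equal for $k=1$, and comparable whenever $x_{2k-2}-\zeta_{k,i}\gtrsim1$. The printed bound can fail when the outlier approaches the bulk component above it; see Appendix \ref{app_upper}.

(c) In \cite{Ding}, \eqref{eq_bulk} has no factor $\tsig_j$. This factor is of order one if $\sigma_p\gtrsim1$. That is automatic for $p<n$, since then $\sigma_p^{-1}<|x_{2q}|\lesssim1$, and it holds under both Conditions 3.5 and 3.6 of \cite{Ding}. In general the factor is needed; see Example \ref{exam_small}.

Finally, \cite{Ding} uses the convention $\sum_kn_k=p$, which enlarges $n_q$ when $p>n$. The last sentence of Theorem \ref{thm_bulkvec} covers the additional nontrivial eigenvectors.
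\end{rem}

\subsection{Examples}

\begin{exam}[Johnstone's model]
Let $\Sigma=I$, let $\phi=p/n$ be bounded away from $1$, and take one spike $\tsig_1=1+d$. Then $q=1$ and $x_1=-(1+\sqrt\phi)^{-1}$. If $1\in\CO_1$, then
\begin{equation*}
f(\zeta_1)=(1+d)\Big(1+\frac\phi d\Big),\qquad a_{1,1}=\frac{1-\phi/d^2}{1+\phi/d},\qquad \Delta_{1,1}\asymp d-\sqrt\phi .
\end{equation*}
The errors in \eqref{eq_out} and \eqref{eq_diag} are $n^{-1/2}(d-\sqrt\phi)^{1/2}$ and $n^{-1/2}(d-\sqrt\phi)^{-1/2}$, as in \cite{BKYY}.
\end{exam}

\begin{exam}[A very small population eigenvalue]\label{exam_small}
Let $p=2n$ and $\Sigma=\diag(1,\dots,1,n^{-1})$, which is regular with $q=1$. Take the subcritical spike $\tsig_1=2$. With high probability,
\begin{equation*}
\sum_{i=1}^n\mu_i\langle\ub_i,\vb_p\rangle^2=\sigma_p|X^\T\vb_p|^2\asymp n^{-1}.
\end{equation*}
Here $\zeta_p=-n$. Without the factor $\tsig_p$, \eqref{eq_bulk} would make this sum $\prec n^{-2}$.
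\end{exam}

\section{Preliminaries}\label{sec_tools}

\subsection{Anisotropic local law}

This subsection lists the estimates we take from \cite{KY}. They hold under \eqref{eq_X}, \eqref{eq_Sigma} and Assumption \ref{assu_reg}. Let $K:=a_1+2\tau^{-1}$ and
\begin{equation*}
\mathbf{D}:=\{z=E+\ri\eta:\eta>0,\ \tau/2\le|z|\le2K\},\qquad \kappa\equiv\kappa(E):=\min_{1\le l\le 2q}|E-a_l| .
\end{equation*}

\begin{lem}[{\cite[Lemma 4.10 and Appendix A]{KY}}]\label{lem_m}
For $z\in\mathbf{D}$ we have $|m(z)|\asymp1$, $\min_j|1+m(z)\sigma_j|\gtrsim1$, $|m(z)-x_l|\lesssim|z-a_l|^{1/2}$ for all $l$, and
\begin{equation}\label{eq_imm}
\im m(z)\asymp
\begin{cases}
\sqrt{\kappa+\eta}, & E\in\supp\rho,\\
\eta/\sqrt{\kappa+\eta}, & E\notin\supp\rho .
\end{cases}
\end{equation}
\end{lem}

In particular $|x_l|\asymp1$. We draw two more consequences by letting $\eta\downarrow0$ in \eqref{eq_imm}. First, the density of $\rho$ on the bulk components is comparable to $\sqrt\kappa$. Hence $n_k\asymp n$, and the classical locations $\gamma_\alpha$, defined by $n\rho([\gamma_\alpha,\infty))=\alpha-\frac12$, satisfy
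\begin{equation}\label{eq_gamma}
a_{2k-1}-\gamma_{k,i}\asymp(i/n)^{2/3},\qquad \gamma_{k,i}-a_{2k}\asymp\big((n_k+1-i)/n\big)^{2/3}.
\end{equation}
Second, let $x<2K$ lie in the $k$th gap and put $t=m(x)$. Then $m'(x)\asymp\kappa(x)^{-1/2}$. Integrating this from a finite endpoint $a_l$ of the gap, we get
\begin{equation}\label{eq_gap}
|t-x_l|\asymp|x-a_l|^{1/2},\qquad
f'(t)=\frac1{m'(x)}\asymp\sqrt{\kappa(x)}\asymp\delta(t),
\end{equation}
where $\delta(t):=\min\{t-x_{2k-1},x_{2k-2}-t\}$. Also $|f''(t)|\lesssim1$, by \eqref{eq_sep} and $|t|\asymp1$. These estimates apply to $t=\zeta_{k,i}$ for $i\in\CO_k$, because
\begin{equation}\label{eq_K}
\zeta_1\le-\tau,\qquad m(K)\ge-(K-a_1)^{-1}=-\tau/2 .
\end{equation}

Next, let $\CG_1(z)=(\CQ_1-z)^{-1}$ and $\CG_2(z)=(\CQ_2-z)^{-1}$, and define
\begin{equation*}
\CE(z):=\Sigma^{-1/2}\big(z\CG_1+(1+m\Sigma)^{-1}\big)\Sigma^{-1/2}=X\CG_2X^\T-m(1+m\Sigma)^{-1}.
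\end{equation*}
The two expressions agree because $1+z\CG_1=\Sigma^{1/2}X\CG_2X^\T\Sigma^{1/2}$. In the notation of \cite{KY}, $\CE$ is the upper left block of $\underline\Sigma^{-1}(G-\Pi)\underline\Sigma^{-1}$.

\begin{lem}[{\cite[Theorems 3.6, 3.7 and 3.12]{KY}}]\label{lem_law}
Fix $\omega>0$ and let $\vb,\vb'$ be deterministic unit vectors. For $z\in\mathbf{D}$ with $\eta\ge n^{-1+\omega}$,
\begin{equation}\label{eq_law}
|\langle\vb,\CE(z)\vb'\rangle|\prec\Psi(z):=\sqrt{\frac{\im m(z)}{n\eta}}+\frac1{n\eta}.
\end{equation}
For $z\in\mathbf{D}$ with $E\ge\tau$ and $\dist(E,\supp\rho)\ge n^{-2/3+\omega}$,
\begin{equation}\label{eq_lawout}
|\langle\vb,\CE(z)\vb'\rangle|\prec\sqrt{\frac{\im m(z)}{n\eta}}\lesssim n^{-1/2}\kappa^{-1/4}.
\end{equation}
Moreover, $|\lambda_\alpha-\gamma_\alpha|\prec n^{-2/3}$ for all $\alpha\le p\wedge n$.
\end{lem}

\subsection{Perturbation analysis}

Fix an index $j\in\{1,\dots,p\}$, the direction in which we shall test the eigenvectors, and let $J:=\CI\cup\{j\}$. Let $V$ be the matrix with columns $(\vb_{j'})_{j'\in J}$, and put $\Sigma_J=V^\T\Sigma V$ and $\tSig_J=V^\T\tSig V$. Define
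\begin{equation*}
Y:=V^\T X,\qquad H:=X^\T(\Sigma-V\Sigma_JV^\T)X,\qquad Z:=-\tSig_J^{-1}=\diag(\zeta_{j'})_{j'\in J}.
\end{equation*}
Then
\begin{equation}\label{eq_decomp}
\CQ_2=H+Y^\T\Sigma_JY,\qquad \CTQ_2=H+Y^\T\tSig_JY .
\end{equation}
Our main object is the matrix
\begin{equation*}
M(z):=YR(z)Y^\T,\qquad R(z):=(H-z)^{-1},
\end{equation*}
of size at most $r+1$. It satisfies the Ward identity
\begin{equation}\label{eq_ward}
\im M(z)=\eta\,YR(z)R(z)^*Y^\T .
\end{equation}
The next two lemmas are deterministic. We write $N_>(A)$ and $N_\ge(A)$ for the numbers of positive and of nonnegative eigenvalues of a symmetric matrix $A$.

\begin{lem}\label{lem_inertia}
If $S$ is positive definite and $x\in\mathbb{R}$ is not an eigenvalue of $H$, then
\begin{equation*}
N_>(H+Y^\T SY-x)=N_>(H-x)+N_>(-S^{-1}-M(x)),
\end{equation*}
and the same holds for $N_\ge$.
\end{lem}

\begin{proof}
Eliminating with one diagonal block or the other shows that $\left(\begin{smallmatrix}H-x&Y^\T\\ Y&-S^{-1}\end{smallmatrix}\right)$ is congruent both to $(H+Y^\T SY-x)\oplus(-S^{-1})$ and to $(H-x)\oplus(-S^{-1}-M(x))$. Now apply Sylvester's law of inertia.
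\end{proof}

\begin{lem}\label{lem_vector}
Let $\ub$ be a unit eigenvector of $\CTQ_1$ with eigenvalue $\mu>0$, and define $\wb\in\mathbb{R}^J$ by
\begin{equation}\label{eq_w}
w_{j'}:=(\mu\tsig_{j'})^{1/2}\langle\ub,\vb_{j'}\rangle .
\end{equation}
Then for $z=\mu+\ri\eta$ with $\eta>0$,
\begin{equation}\label{eq_residual}
|(Z-M(z))\wb|^2\le\eta\,\norm{\im M(z)} .
\end{equation}
If $\mu$ is not an eigenvalue of $H$, then
\begin{equation}\label{eq_kernel}
(Z-M(\mu))\wb=0,\qquad \wb^\T M'(\mu)\wb=1 .
\end{equation}
\end{lem}

\begin{proof}
The unit vector $\yb=\mu^{-1/2}X^\T\tSig^{1/2}\ub$ satisfies $\CTQ_2\yb=\mu\yb$ and $\wb=\tSig_JY\yb$. By \eqref{eq_decomp}, $Y^\T\wb=-(H-\mu)\yb$. Since $Z\wb=-Y\yb$, we obtain
\begin{equation*}
(Z-M(z))\wb=-Y\yb+YR(z)(H-\mu)\yb=(z-\mu)\,YR(z)\yb .
\end{equation*}
With \eqref{eq_ward} this gives \eqref{eq_residual}, and with $z=\mu$ it gives the first equation in \eqref{eq_kernel}. The second says that $\yb=-R(\mu)Y^\T\wb$ has length one.
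\end{proof}

We now transfer the local law to $M$. For the rest of the paper, fix a small $\epsilon>0$ and set
\begin{equation*}
\kappa_0:=n^{-2/3+2\epsilon},\qquad e(x):=n^{-1/2+\epsilon}\kappa(x)^{-1/4}.
\end{equation*}
The trimmed gaps are $\Gamma_1:=[a_1+\kappa_0,K]$ and $\Gamma_k:=[a_{2k-1}+\kappa_0,a_{2k-2}-\kappa_0]$ for $2\le k\le q$. Since $\kappa_0^{3/2}=n^{-1+3\epsilon}$, we have
\begin{equation}\label{eq_esmall}
e(x)\le n^{-\epsilon/2}\sqrt{\kappa(x)},\qquad x\in\Gamma_k .
\end{equation}

\begin{lem}\label{lem_event}
There is a high-probability event $\Xi$ on which the following hold.
\begin{enumerate}
\item[(i)] $|\lambda_\alpha-\gamma_\alpha|\le\kappa_0/4$ for all $\alpha\le p\wedge n$.
\item[(ii)] $\norm{M(z)-m(z)}\le n^\epsilon\Psi(z)$ for all $z\in\mathbf{D}$ with $\eta\ge n^{-1+2\epsilon}$.
\item[(iii)] No $x\in\bigcup_k\Gamma_k$ is an eigenvalue of $H$, and for all such $x$,
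\begin{equation*}
\norm{M(x)-m(x)}\le e(x),\qquad \norm{M'(x)-m'(x)}\le e(x)/\kappa(x).
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Let $U:=\{E\in[\tau,2K):\dist(E,\supp\rho)\ge\kappa_0/2\}$. With high probability, (i) holds and $\norm X\le n$. On this event $\norm{\CE'(z)}\le n^C$ in the two parts of $\mathbf{D}$ where $\eta\ge n^{-1+2\epsilon}$ and where $E\in U$. Apply \eqref{eq_law} and \eqref{eq_lawout} on a grid of polynomial size. With high probability we get, for all $z$ in the respective parts,
\begin{equation}\label{eq_two}
\norm{V^\T\CE V}\lesssim n^{\epsilon/2}\Psi(z),\qquad \norm{V^\T\CE V}\lesssim n^{-\epsilon/2}e(E).
\end{equation}
Both bounds are $o(1)$. By \eqref{eq_decomp} and the resolvent identity, $M=(1+M\Sigma_J)Y\CG_2Y^\T$. Therefore
\begin{equation*}
M-m=(1+M\Sigma_J)\,V^\T\CE V\,(1+m\Sigma_J),
\end{equation*}
and $\norm{M-m}\lesssim(1+\norm{M-m})\norm{V^\T\CE V}$. So \eqref{eq_two} also holds for $M-m$, which proves (ii).

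Suppose that $H\yb=E\yb$ with $E\in U$ and $|\yb|=1$. Then $|Y\yb|^2\le\eta\norm{\im M(E+\ri\eta)}$ by \eqref{eq_ward}, and the right side tends to zero as $\eta\downarrow0$. Thus $Y\yb=0$ and $\CQ_2\yb=E\yb$, contradicting (i). Hence, for $x\in\Gamma_k$, the function $M-m$ is holomorphic on the disc $|z-x|\le\kappa(x)/2$. By \eqref{eq_two} and complex conjugation, it is $O(n^{-\epsilon/2}e(x))$ there. Cauchy's inequality completes the proof of (iii).
\end{proof}

From now on we work on $\Xi$, and the proofs of the theorems are deterministic. Since $\epsilon$ is arbitrary and the estimate on the probability of $\Xi$ is uniform in $j$, it suffices to prove each bound up to a factor $n^{C\epsilon}$.

\section{Proof of Theorem \ref{thm_values}}\label{sec_values}

We first compare the sample and population eigenvalues index by index.

\begin{lem}\label{lem_compare}
For $x\in\Gamma_k$ and every $\alpha\le p\wedge n$,
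\begin{equation*}
\mu_\alpha\ge x\ \Longrightarrow\ \zeta_\alpha\ge m(x)-e(x),\qquad\quad
\mu_\alpha\le x\ \Longrightarrow\ \zeta_\alpha\le m(x)+e(x).
\end{equation*}
\end{lem}

\begin{proof}
Write $m=m(x)$ and $e=e(x)$, so that $\norm{M(x)-m}\le e<\tau$. By \eqref{eq_sep}, the number $-\sigma_\beta^{-1}$ lies above $m+e$ if $\beta\le s_k$, and below $m-e$ otherwise. Weyl's inequality gives $N_>(-\Sigma_J^{-1}-M(x))=\#\{\beta\in J:\beta\le s_k\}$. Also $N_>(\CQ_2-x)=s_k$, by Lemma \ref{lem_event}(i). So Lemma \ref{lem_inertia} with $S=\Sigma_J$ yields
\begin{equation}\label{eq_countH}
N_>(H-x)=\#\{\beta\notin J:\beta\le s_k\}.
\end{equation}
For $\beta\notin J$, the conditions $\beta\le s_k$, $\zeta_\beta>m+e$ and $\zeta_\beta\ge m-e$ are equivalent. Lemma \ref{lem_inertia} with $S=\tSig_J$, and Weyl's inequality for $Z-M(x)$, now give
\begin{equation*}
\#\{\beta\le p:\zeta_\beta>m+e\}\le N_>(\CTQ_2-x)\le N_\ge(\CTQ_2-x)\le\#\{\beta\le p:\zeta_\beta\ge m-e\}.
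\end{equation*}
The lemma follows because $(\mu_\beta)$ and $(\zeta_\beta)$ are nonincreasing.
\end{proof}

The matrix $\CTQ_2-\CQ_2$ is nonnegative and has rank at most $r$, so $\lambda_\alpha\le\mu_\alpha\le\lambda_{\alpha-r}$. With the convention that $\lambda_\beta=\gamma_\beta=+\infty$ for $\beta\le0$, we get
\begin{equation}\label{eq_interlace}
\gamma_\alpha-\kappa_0/4\le\mu_\alpha\le\gamma_{\alpha-r}+\kappa_0/4 .
\end{equation}

\begin{prop}\label{prop_cases}
Fix $\varpi>r$. Let $i\le\varpi$, and write $\mu=\mu_{k,i}$ and $\zeta=\zeta_{k,i}$. If $i\notin\CO_k$, then $|\mu-a_{2k-1}|\le\kappa_0$. If $i\in\CO_k$, then, with $\Delta=\Delta_{k,i}$, one of the following holds.
\begin{enumerate}
\item[(G)] Gap case: $\mu\in\Gamma_k$, $|\zeta-m(\mu)|\le e(\mu)$ and $\Delta\asymp\sqrt{\kappa(\mu)}$.
\item[(E)] Edge case: $|\mu-a_l|\le\kappa_0$ and $|\zeta-x_l|\lesssim\sqrt{\kappa_0}$ for a finite endpoint $a_l$ of the $k$th gap.
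\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $\mu\in\Gamma_k$. Lemma \ref{lem_compare} at $x=\mu$ gives $|\zeta-m(\mu)|\le e(\mu)$. By \eqref{eq_gap} and \eqref{eq_esmall}, $\delta(\zeta)\asymp\sqrt{\kappa(\mu)}\ge n^{-1/3+\epsilon}$. Hence $i\in\CO_k$ and (G) holds.

Suppose that $\mu$ lies to the left of $\Gamma_k$. Then $|\mu-a_{2k-1}|\le\kappa_0$, by \eqref{eq_interlace} and \eqref{eq_gamma}. Lemma \ref{lem_compare} at the left endpoint of $\Gamma_k$, together with \eqref{eq_gap} and \eqref{eq_esmall}, gives $\zeta\le x_{2k-1}+C\sqrt{\kappa_0}$. So (E) holds if $i\in\CO_k$.

Suppose that $\mu$ lies to the right of $\Gamma_k$, and apply Lemma \ref{lem_compare} at the right endpoint. For $k=1$ this contradicts \eqref{eq_K}. For $k\ge2$ it gives $x_{2k-2}-C\sqrt{\kappa_0}\le\zeta<x_{2k-2}$, while $|\mu-a_{2k-2}|\le\kappa_0$ by \eqref{eq_interlace} and \eqref{eq_gamma}. Since $x_{2k-2}-x_{2k-1}\asymp1$ by \eqref{eq_gap}, we have $i\in\CO_k$, and (E) holds.
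\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_values}]
The first assertion of Proposition \ref{prop_cases} gives \eqref{eq_nonout}. Let $i\in\CO_k$. In case (G), \eqref{eq_gap} shows that $f'\asymp\Delta$ between $\zeta$ and $m(\mu)$. Thus
\begin{equation}\label{eq_mu}
|\mu-f(\zeta)|=|f(m(\mu))-f(\zeta)|\lesssim\Delta\,e(\mu)\asymp n^{-1/2+\epsilon}\Delta^{1/2}.
\end{equation}
In case (E), $|f(\zeta)-a_l|\asymp|\zeta-x_l|^2\lesssim\kappa_0$. Hence $|\mu-f(\zeta)|\lesssim\kappa_0\le n^{-1/2+2\epsilon}\Delta^{1/2}$, because $\Delta\ge n^{-1/3}$.
\end{proof}

\section{Proofs of Theorems \ref{thm_outvec} and \ref{thm_bulkvec}}\label{sec_vectors}

In this section $\wb$ is the vector \eqref{eq_w} attached to the eigenvector $\ub$ under discussion, and $\mu$ is its eigenvalue. By \eqref{eq_interlace} we have $\mu\gtrsim1$, so $\langle\ub,\vb_j\rangle^2\lesssim w_j^2/\tsig_j$.

\subsection{Proof of Theorem \ref{thm_bulkvec}}

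\begin{lem}\label{lem_deloc}
Suppose that $\mu$ is within distance $\kappa_0$ of a bulk component, and let $a_l$ be an edge nearest to $\mu$. Then
\begin{equation}\label{eq_deloc}
w_j^2\lesssim\frac{n^{-1+3\epsilon}}{(\zeta_j-x_l)^2+\kappa(\mu)+\kappa_0}.
\end{equation}
\end{lem}

\begin{proof}
Put $b:=\sqrt{\kappa(\mu)+\kappa_0}$, $\eta:=n^{-1+3\epsilon}/b$ and $z:=\mu+\ri\eta$. Then $n^{-1+2\epsilon}\le\eta\le\kappa_0$. Write $m=m(z)$ and $M=M(z)$. If $\kappa(\mu)\le\kappa_0$, then $\eta\asymp\kappa_0$; otherwise $\mu\in\supp\rho$. In both cases Lemma \ref{lem_m} gives
\begin{equation}\label{eq_b}
\im m\asymp b,\qquad |m-x_l|\lesssim b .
\end{equation}
Consequently $n^\epsilon\Psi(z)\lesssim n^{-\epsilon/2}b$, and $\norm{M-m}\le\frac12\im m$ by Lemma \ref{lem_event}(ii). Since $Z$ is real and diagonal, $|(Z-m)\wb|\ge|\wb|\im m$. Therefore $|(M-m)\wb|\le\frac12|(Z-m)\wb|$, and \eqref{eq_residual} yields
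\begin{equation*}
|\zeta_j-m|^2w_j^2\le|(Z-m)\wb|^2\le4|(Z-M)\wb|^2\le6\,\eta\im m\lesssim n^{-1+3\epsilon}.
\end{equation*}
Finally, $|\zeta_j-x_l|+b\lesssim|\zeta_j-m|+\im m\le2|\zeta_j-m|$, by \eqref{eq_b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bulkvec}]
Let $\mu=\mu_{k,i}$. By \eqref{eq_interlace} and Proposition \ref{prop_cases},
\begin{equation*}
\gamma_{k,i}-\kappa_0\le\mu\le\mu_{k,r_k^++1}\le a_{2k-1}+\kappa_0 .
\end{equation*}
So \eqref{eq_deloc} holds with $l=2k-1$ or $l=2k$.

If $l=2k-1$, it suffices to check that $\kappa(\mu)+\kappa_0\gtrsim(i/n)^{2/3}$. This is clear for $i\le2r$. For $i>2r$ it follows from $\mu\le\gamma_{k,i-r}+\kappa_0$ and \eqref{eq_gamma}.

If $l=2k$, the denominator in \eqref{eq_deloc} is $\gtrsim1+\zeta_j^2$, which again suffices. Indeed, when $i\le(1-\tau)n_k$ we have $\kappa(\mu)\gtrsim1$ by \eqref{eq_gamma}. When $p>n$ and $k=q$, we have $\zeta_j<0<x_{2q}$ and $x_{2q}\asymp1$.
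\end{proof}

\subsection{Proof of Theorem \ref{thm_outvec}}

\begin{proof}
Let $\alpha=(k,i)$. We keep the notation of Proposition \ref{prop_cases} and treat its two cases.

\emph{Case} (E). Since $|\zeta-x_l|\lesssim\sqrt{\kappa_0}$, Lemma \ref{lem_deloc} gives
\begin{equation*}
w_j^2\lesssim\frac{n^{-1+3\epsilon}}{(\zeta_j-\zeta)^2+\kappa_0}.
\end{equation*}
This proves \eqref{eq_off}. Taking $j=\alpha$ shows that $\langle\ub_\alpha,\vb_\alpha\rangle^2\lesssim\sqrt{\kappa_0}$, and $a_{k,i}\lesssim\sqrt{\kappa_0}$ by \eqref{eq_gap}. As $\Delta\lesssim\sqrt{\kappa_0}$, both quantities are $\lesssim\kappa_0^{3/4}\Delta^{-1/2}=n^{-1/2+3\epsilon/2}\Delta^{-1/2}$. This proves \eqref{eq_diag}.

\emph{Case} (G). Put $e:=e(\mu)\asymp n^{-1/2+\epsilon}\Delta^{-1/2}$, so that $e=o(\Delta)$ by \eqref{eq_esmall}. The second equation in \eqref{eq_kernel} and Lemma \ref{lem_event}(iii) give $|\wb|^2\big(m'(\mu)+O(e\Delta^{-2})\big)=1$, where $m'(\mu)\asymp\Delta^{-1}$. Since $f''$ is bounded,
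\begin{equation}\label{eq_length}
|\wb|^2=f'(m(\mu))+O(e)=f'(\zeta)+O(e)\asymp\Delta .
\end{equation}
The first equation in \eqref{eq_kernel} reads $(Z-\zeta)\wb=(M(\mu)-\zeta)\wb$, and $\norm{M(\mu)-\zeta}\le2e$. Hence
\begin{equation}\label{eq_direction}
\sum_{\beta\in J}(\zeta_\beta-\zeta)^2w_\beta^2\le4e^2|\wb|^2\asymp e^2\Delta\asymp n^{-1+2\epsilon},
\end{equation}
which proves \eqref{eq_off}. Now let $\beta\in J\setminus\{\alpha\}$. If $\beta$ is an outlier index of the $k$th component, then $|\zeta_\beta-\zeta|\ge\nu_{k,i}$. Otherwise $\zeta_\beta\notin[x_{2k-1}+n^{-1/3},x_{2k-2})$, and so $|\zeta_\beta-\zeta|\ge\Delta-n^{-1/3}\gtrsim\Delta$. By \eqref{eq_length}, \eqref{eq_direction} and $e^2/\Delta\le e$,
\begin{equation*}
w_\alpha^2=|\wb|^2-\sum_{\beta\ne\alpha}w_\beta^2=f'(\zeta)+O\big(e+n^{-1+2\epsilon}\nu_{k,i}^{-2}\big).
\end{equation*}
Dividing by $\mu\tsig_\alpha\asymp1$, and using $\mu=f(\zeta)+O(e)$ from \eqref{eq_mu}, we obtain \eqref{eq_diag}.

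It remains to deduce \eqref{eq_offspecial} from \eqref{eq_off}. For $i'\in\CO_{k'}$ we have $\tsig_{k',i'}\ge|x_{2k'-1}|^{-1}\gtrsim1$. If $k'\ne k$, then $|\zeta_{k',i'}-\zeta_{k,i}|\ge2\tau$ by \eqref{eq_sep}.
\end{proof}

\appendix
\section{Two boundary regimes}

\subsection{Diverging spikes}\label{app_large}

\begin{prop}
Without the assumption $\tsig_1\le\tau^{-1}$, Theorems \ref{thm_values}--\ref{thm_bulkvec} remain true, provided that the bounds in \eqref{eq_out} are multiplied by $\tsig_{k,i}$.
\end{prop}

\begin{proof}
Let $\alpha=(k,i)$, $\mu=\mu_\alpha$ and $\zeta=\zeta_\alpha$. If $\mu\le K$, Lemma \ref{lem_compare} gives $\zeta\le m(K)+e(K)$. Then $\tsig_\alpha\lesssim1$, and \eqref{eq_gap} applies to $\zeta$ if $i\in\CO_k$. The proofs above are unchanged, since they use no upper bound on the other spikes.

Suppose that $\mu>K$, so that $k=1$ and $i\le r$ by \eqref{eq_interlace}. Put $\psi:=n^{-1/2+\epsilon}$. On $\Xi$ we have $0\le H\le\CQ_2\le a_1+\kappa_0$, and $YY^\T\le-KM(K)$ is bounded. Hence $M-m$ has a bounded derivative on the circle $|z|=a_1+1$. On this circle $\Psi\lesssim n^{-1/2}$ wherever $\eta\ge n^{-1/2}$. So Lemma \ref{lem_event}(ii) gives $\norm{M-m}\lesssim\psi$ on the whole circle. The function $z(M-m)$ is holomorphic outside the circle, including at infinity. By the maximum principle and Cauchy's inequality,
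\begin{equation*}
\norm{M(x)-m(x)}\le C\psi/x,\qquad \norm{M'(x)-m'(x)}\le C\psi/x^2\qquad(x>K).
\end{equation*}
Thus Lemma \ref{lem_compare} holds for $x>K$, with the same proof and with $C\psi/x$ in place of $e(x)$. We have $-m(\mu)\asymp\mu^{-1}$, $m'(\mu)\asymp\mu^{-2}$, and $|f''(t)|\lesssim|t|^{-3}$ on $(x_1,0)$. Taking $x=\mu$ gives $\zeta=m(\mu)(1+O(\psi))$. Therefore $i\in\CO_1$, $\Delta_{1,i}\asymp1$, $\mu\asymp\tsig_\alpha$ and $f(\zeta)=\mu(1+O(\psi))$, which is the modified \eqref{eq_out}. From \eqref{eq_kernel} we get
\begin{equation*}
|\wb|^2=f'(\zeta)(1+O(\psi))\asymp\mu^2,\qquad |(Z-\zeta)\wb|\lesssim\psi|\wb|/\mu\lesssim\psi .
\end{equation*}
The second bound gives \eqref{eq_off}. As in case (G), the two together give $w_\alpha^2=f'(\zeta)(1+O(\psi))+O(\psi^2\nu_{1,i}^{-2})$. Dividing by $\mu\tsig_\alpha$ yields \eqref{eq_diag}.
\end{proof}

The extra factor cannot be omitted. If $X$ is Gaussian and $\tsig_1=n$, then $f(\zeta_1)=n+O(1)$. However, $\mu_1\ge n|X^\T\vb_1|^2$, and this $\chi^2_n$ variable exceeds $n+\sqrt n$ with probability bounded away from zero.

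\subsection{A spike at the upper end of a gap}\label{app_upper}

We show that $\Delta_{k,i}$ cannot always be replaced by $\zeta_{k,i}-x_{2k-1}$ in \eqref{eq_diag}. Let $X$ be Gaussian and $q\ge2$. Take a single spike, with index $\alpha=(2,1)$ and $\zeta_\alpha=x_2-n^{-1}$. Then $a_{2,1}\asymp n^{-1}$, so the bound printed in \cite{Ding} would give $\langle\ub_\alpha,\vb_\alpha\rangle^2\prec n^{-1/2}$.

Let $J=\{\alpha\}$, and let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H$. Then $M(z)=\sum_\beta c_\beta/(h_\beta-z)$, where the $nc_\beta$ are $\chi_1^2$ variables independent of $H$. Work on $\Xi$, and put $\mu=\mu_\alpha$ and $x=a_2-2\kappa_0\in\Gamma_2$. We are in case (E) with $l=2$, so $\kappa_0\le\mu-x\le3\kappa_0$. By \eqref{eq_countH}, $h_{s_2+1}<x$. By interlacing, which is almost surely strict, $d:=h_{s_2}-\mu>0$. So $H$ has no eigenvalue in $[x,\mu]$, and \eqref{eq_kernel} gives $M(\mu)=\zeta_\alpha$ and $w_\alpha^2=1/M'(\mu)$. Moreover,
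\begin{equation*}
\sum_\beta\frac{c_\beta}{(h_\beta-\mu)(h_\beta-x)}=\frac{\zeta_\alpha-M(x)}{\mu-x}\lesssim\kappa_0^{-1/2},
\end{equation*}
and every term of the sum is nonnegative. With probability at least $1/4$, the event $\Xi$ occurs and $c_{s_2}\ge1/n$. The term $\beta=s_2$ then gives $d(d+3\kappa_0)\gtrsim n^{-3\epsilon}\kappa_0^2$, so that $d\gtrsim n^{-3\epsilon}\kappa_0$. Since $(h_\beta-x)/(h_\beta-\mu)\le1+3\kappa_0/d$ for all $\beta$, we get $M'(\mu)\lesssim n^{3\epsilon}\kappa_0^{-1/2}$. Hence $\langle\ub_\alpha,\vb_\alpha\rangle^2\gtrsim n^{-1/3-2\epsilon}$ with probability at least $1/4$. For $\epsilon<1/12$ this contradicts the printed bound.

\end{document}
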